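# The Optimal Exponent of Gradient Descent with Predetermined Step Sizes for Convex Functions with Hölder Continuous Hessian

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study gradient descent with nonnegative step sizes that are fixed in advance. The objective is convex, its gradient is Lipschitz continuous, and its Hessian is Hölder continuous of degree $\nu\in[0,1]$. We prove that the best dimension-free worst-case residual of the last iterate, after a prescribed number $N$ of steps, is $N^{-1/\alpha_\nu+o(1)}$. The number $\alpha_\nu$ is defined by an explicit univariate inequality. For Lipschitz continuous Hessians, the exponent is $1/\alpha_1\approx1.4526$. This improves the known rate $\tilde{\mathcal O}(N^{-4/3})$ and shows that such schedules cannot reach the rate $\mathcal O(N^{-2})$ of the Fast Gradient Method. The case $\nu=0$ covers convex quadratic functions with a general smooth convex regularizer. For these, we obtain a complexity bound that interpolates between Chebyshev and silver step sizes and is tight up to an arbitrarily small power of $LR^2/\varepsilon$.

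## 1 Introduction

We consider the minimization of a convex function $f:\mathbb R^d\to\mathbb R$ by the basic gradient method
$$x_{k+1}:=x_k-\eta_k\nabla f(x_k),\qquad 0\le k<N.\tag{1}$$
The *schedule* $\eta_0,\dots,\eta_{N-1}\ge0$ is chosen before the run. For $\nu\in[0,1]$, let $\mathcal F_\nu(L,M)$ be the class of twice continuously differentiable functions, in all dimensions, such that
$$0\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu,\qquad x,y\in\mathbb R^d.\tag{2}$$
We assume that $f$ has a minimizer $x_\star$ with $\|x_0-x_\star\|\le R$, and write $f_\star:=f(x_\star)$.

The constant $M$ measures how far $f$ is from a quadratic function. A basic example, with $\nu=0$, is the regularized quadratic function
$$f(x)=\tfrac12x^\top Ax-b^\top x+\psi(x),\qquad A\succeq0,\qquad0\preceq\nabla^2\psi\preceq MI,\tag{3}$$
where $L$ bounds the whole Hessian. For $\nu>0$, condition (2) is the standard setting of regularized Newton methods [7]. Their subproblems are quadratic functions regularized by $\frac sp\|x\|^p$ with $p=2+\nu$.

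Berg Thomsen and Doikov [3, 5] proved that the optimal first-order rate for these subproblems is $N^{-2p/(p-2)}$. They also showed that one-step methods with short steps achieve only $N^{-p/(p-2)}$. This leads to the question of how much acceleration a one-step method can recover by taking long steps, when the objective is only close to quadratic.

The answer is known in two extreme cases. For quadratic functions, Chebyshev step sizes give full acceleration [19]. For general smooth convex functions, the silver schedule [2] gives $\mathcal O(N^{-\log_2(1+\sqrt2)})\approx\mathcal O(N^{-1.2716})$, and this is optimal among predetermined schedules [18, 10]. For Lipschitz continuous Hessians, the best rate that we know of is $\tilde{\mathcal O}(N^{-4/3})$, obtained with adaptive steps [13].

**Contributions.** We determine the optimal exponent for every $\nu\in[0,1]$. Let $\alpha_\nu$ be the largest $\alpha\ge\frac12$ such that
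$$r^{\alpha}+\Big(\frac{1-r}{1+r}\Big)^{\beta(\alpha)}\ge1\quad\text{for all }r\in[0,1],\qquad\beta(\alpha):=\alpha+\nu\big(\alpha-\tfrac12\big).\tag{4}$$
Let $N_\star$ be the smallest $N$ for which some schedule guarantees $f(x_N)-f_\star\le\varepsilon$ on the whole class. The schedule may depend on $\nu,L,M,R$ and $\varepsilon$.

**Theorem 1.** *Let $\nu\in[0,1]$ and $\delta>0$. Assume that*
$$\kappa:=\frac{LR^2}{\varepsilon}\;\ge\;\chi:=\frac{MR^{2+\nu}}{\varepsilon}\;\ge\;1.$$
*Then, with constants $c,C>0$ depending only on $\nu$ and $\delta$,*
$$c\,\kappa^{\frac12}\chi^{\alpha_\nu-\frac12-\delta}\;\le\;N_\star+1\;\le\;C\,\kappa^{\frac12+\delta}\chi^{\alpha_\nu-\frac12}.\tag{5}$$

The Fast Gradient Method needs $\mathcal O(\sqrt\kappa)$ iterations [15]. Up to the small powers in (5), the factor $\chi^{\alpha_\nu-1/2}$ is therefore the price of restricting the method to (1). We have the following consequences.

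(i) For any fixed $L,M,R>0$, the best worst-case residual after $N$ steps is $N^{-1/\alpha_\nu+o(1)}$. If $L<MR^\nu$, this follows by increasing $L$ in the upper bound and decreasing $M$ in the lower bound.

(ii) For Lipschitz continuous Hessians, $\alpha_1\approx0.6884$, so the optimal exponent is $1/\alpha_1\approx1.4526$.

(iii) For regularized quadratic functions (3) with $\varepsilon\le MR^2\le LR^2$, the complexity is
$$\sqrt{\frac LM}\,\Big(\frac{MR^2}{\varepsilon}\Big)^{\log_{1+\sqrt2}2}$$
up to constants and factors $\kappa^{\pm\delta}$. The lower bound applies because all of our resisting functions have the form (3).

**Related work.** Stable orderings of Chebyshev steps go back to [12] and were studied further in [1]. Nested long steps, separated by damping stages, appear in numerical integration [6]. Adaptively clipped schedules were used in [9, 13] to obtain accelerated rates for nonconvex functions with Lipschitz Hessian; see [21] for unknown smoothness constants.

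Our long step in Lemma 4 is the one used to join schedules in [8, 20]. There are two new ingredients in our upper bound. First, we show that a Chebyshev-type schedule satisfies the required inequality with no error term on nearly quadratic convex functions. Second, we control the intermediate gradients without losing a constant factor at each level of the recursion.

Lower bounds based on selecting long steps as checkpoints were introduced in [14] and developed with chains of two-dimensional functions in [11]. The idea of bending the trajectory between checkpoints is due to Ye and Liu [18], and our Lemma 12 is a smooth version of their construction. Quadratic functions were used to limit the number of long steps in [17]. We combine these two mechanisms through a new weighted inequality (Lemma 13), which accounts for the curvature permitted by (2) at each size of the gradient.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. We denote by $\mathcal T_m$ the Chebyshev polynomial of the first kind of degree $m$. We write $\eta_{j:k}:=\eta_j+\dots+\eta_{k-1}$ and $\bar r:=\frac{1-r}{1+r}$, and use the convention $0^0=1$. The *sum* of a schedule is the sum of its step sizes.

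## 2 The Optimal Exponent

Let us start with the basic properties of condition (4).

**Lemma 2.** *The number $\alpha_\nu$ is well defined, $\alpha_0=\log_{1+\sqrt2}2$, and $\alpha_0\le\beta(\alpha_\nu)\le1$. In particular, $\alpha_\nu>\frac12$.*

*Proof.* Write $\beta=\beta(\alpha)$ and $G(r):=r^\alpha+\bar r^{\beta}$. This quantity is continuous and nonincreasing in $\alpha$. Condition (4) holds for $\alpha=\frac12$, since $\sqrt r\ge r$ and $\sqrt{\bar r}\ge1-r$. It fails near $r=1$ if $\beta>1$. Hence $\alpha_\nu$ exists and $\beta(\alpha_\nu)\le1$.

For $\beta<1$, the derivative
$$G'(r)=\alpha r^{\alpha-1}-2\beta(1-r)^{\beta-1}(1+r)^{-\beta-1}$$
is positive near $0$ and negative near $1$. The logarithmic derivative of the ratio of its two terms vanishes only when $(1+\alpha)r^2-2\beta r+1-\alpha=0$. Thus $G'$ has at most three zeros, and $G$ has at most one local minimum in $(0,1)$.

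For $\nu=0$, the function $G$ is invariant under the involution $r\mapsto\bar r$. Its local minimum can then only be at the fixed point $\sqrt2-1$. Since $G(0)=G(1)=1$, condition (4) becomes $2(\sqrt2-1)^\alpha\ge1$, which gives $\alpha_0$. Finally, for any $\nu$, condition (4) holds if $\beta(\alpha)\le\alpha_0$, because both exponents are then at most $\alpha_0$. ∎

For $\nu=1$, numerical evaluation gives $\alpha_1\approx0.68843$, with the local minimum near $r=0.62$. In particular, $G(0.62)<0.99992$ for $\alpha=0.6885$.

## 3 Convergence of the Gradient Method with Long Steps

In this section, we prove the upper bound in (5). On short time scales, the objective is almost quadratic, and we use Chebyshev steps. On long time scales, we use only convexity.

### 3.1 Basic Inequalities

For $T\ge0$, define
$$\Phi_T(x,y;w):=\|x-w\|^2-\|y-w\|^2+2T\big(f(w)-f(y)\big),\qquad\Psi_T(x,y):=\inf_w\Phi_T(x,y;w).$$
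We write $x\xrightarrow{T}y$ if $\Psi_T(x,y)\ge T^2\|\nabla f(y)\|^2$. This is the classical estimate satisfied by the gradient flow after time $T$ (cf. [4]). Taking $w=x_\star$, we see that it implies
$$\|y-x_\star\|^2+2T\big(f(y)-f_\star\big)+T^2\|\nabla f(y)\|^2\le\|x-x_\star\|^2.\tag{6}$$
We also use the following consequence of convexity, where $g=\nabla f(y)$:
$$\|y-w\|^2-\|y-\eta g-w\|^2+2\eta\big(f(w)-f(y)\big)\ge-\eta^2\|g\|^2.\tag{7}$$

The next quantity replaces the distance to the solution in our analysis.

**Lemma 3.** *The formula $\mathcal E_T(x)^2:=\sup_y\Psi_T(x,y)$ defines a number $\mathcal E_T(x)\in[0,\|x-x_\star\|]$ that is nondecreasing in $T$. If $x\xrightarrow{T}y$, then $T\|\nabla f(y)\|\le\mathcal E_T(x)$.*

*Proof.* The function $\Phi_T$ is finite, convex in $w$, and strongly concave in $y$. For such a function, the supremum and infimum can be exchanged [16, Theorem 37.3]:
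$$\sup_y\Psi_T(x,y)=\inf_w\Big\{\|x-w\|^2+\sup_y\big[2T(f(w)-f(y))-\|y-w\|^2\big]\Big\}.$$
The inner supremum is nonnegative and vanishes for $w=x_\star$. It can be restricted to $f(y)\le f(w)$, so it is nondecreasing in $T$. The last claim follows from the definition. ∎

**Lemma 4.** *Let $T>0$ and $r\in(0,1)$. Set $T_1:=rT$, $T_2:=\bar rT$ and $\eta:=r\bar rT$, so that $T_1+\eta+T_2=T$. Suppose that $x\xrightarrow{T_1}y$, and let $x':=y-\eta\nabla f(y)$. Then*
$$\mathcal E_{T_2}(x')\le\bar r\,\mathcal E_T(x),\qquad\text{and}\qquad x'\xrightarrow{T_2}y'\ \text{ implies }\ x\xrightarrow{T}y'.$$

*Proof.* Both claims follow if we show that $\Psi_T(x,y')\ge\bar r^{-2}\Psi'$ for every $y'$, where $\Psi':=\Psi_{T_2}(x',y')$. We may assume that $\Psi'$ is finite. Put $g:=\nabla f(y)$ and $H:=f(y)-f(y')$. Adding the bounds for $\Phi_{T_1}(x,y;w)$ and $\Phi_{T_2}(x',y';w)$ to (7), we get
$$\Psi_T(x,y')\ge(T_1^2-\eta^2)\|g\|^2+\Psi'+2(T_1+\eta)H.\tag{8}$$
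By convexity, $\langle g,y-y'\rangle\ge H$. Therefore
$$\Psi'\le\tfrac12\big[\Phi_{T_2}(x',y';y)+\Phi_{T_2}(x',y';y')\big]=\eta^2\|g\|^2-\eta\langle g,y-y'\rangle+T_2H\le\eta^2\|g\|^2+(T_2-\eta)H.$$
We substitute the resulting lower bound on $H$ into (8). Since $1+2\frac{T_1+\eta}{T_2-\eta}=\bar r^{-2}$ and $\eta=\bar rT_1$, the terms with $\|g\|^2$ cancel, and $\bar r^{-2}\Psi'$ remains. ∎

Now consider a run $x_0,\dots,x_n$ of (1) with positive steps and sum $\tau$. Denote
$$g_k:=\nabla f(x_k),\qquad\Delta:=\|g_0\|^2-\|g_n\|^2,\qquad\mathcal D:=\max_{0\le j<n}\frac1{\eta_{j:n}}\sum_{k=j}^{n-1}\eta_k\|g_k-g_n\|.\tag{9}$$

**Lemma 5.** *Let $x\xrightarrow{T}x_0$. Then $x\xrightarrow{T+\tau}x_n$ in each of the following cases:*

*(a) $n=1$, $\eta_0=1$ and $\nabla^2f\preceq I$;*

*(b) $\mathcal D^2\le C\Delta$ and $T\ge5C\tau$, for some $C\ge1$.*

*Proof.* Write $f_k:=f(x_k)$. Summing (7), we obtain
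$$\Psi_{T+\tau}(x,x_n)\ge T^2\|g_0\|^2+2T(f_0-f_n)+\sum_{k<n}\big[2\eta_k(f_k-f_n)-\eta_k^2\|g_k\|^2\big].\tag{10}$$
In case (a), we have $\|g_1\|\le\|g_0\|$ and
$$f_0-f_1\ge\langle g_1,g_0\rangle+\tfrac12\|g_0-g_1\|^2=\tfrac12(\|g_0\|^2+\|g_1\|^2),$$
by the standard inequalities for smooth convex functions [15]. The claim follows from (10).

In case (b), put $e_k:=g_k-g_n$. Substituting $f_k-f_n\ge\langle g_n,x_k-x_n\rangle=\sum_{j=k}^{n-1}\eta_j\langle g_n,g_j\rangle$ into (10) gives
$$\Psi_{T+\tau}(x,x_n)\ge(T+\tau)^2\|g_n\|^2+T^2\Delta+\sum_{k<n}\big[2(T+\eta_{0:k})\eta_k\langle g_n,e_k\rangle-\eta_k^2\|e_k\|^2\big].$$
By monotonicity of the gradient,
$$0\le\langle e_k,x_k-x_n\rangle=\eta_{k:n}\langle e_k,g_n\rangle+\Big\langle e_k,\sum_{j=k}^{n-1}\eta_je_j\Big\rangle.$$
Hence $\langle g_n,e_k\rangle\ge-\mathcal D\|e_k\|$. Since $\sum_k\eta_k\|e_k\|\le\tau\mathcal D$, the sum in the lower bound for $\Psi_{T+\tau}$ is at least
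$$-\big(2(T+\tau)\tau+\tau^2\big)\mathcal D^2\ge-5T\tau C\Delta\ge-T^2\Delta.\qquad∎$$

### 3.2 Nested Chebyshev Schedules

Fix an integer $m\ge15$. In Sections 3.2 and 3.3, constants denoted by $C$ depend only on $m$ and may change from line to line.

Put $c_m:=\cos(\pi/m)$. The polynomial $-\mathcal T_m(c_m-(1+c_m)s)$ has value $1$ and derivative $0$ at $s=0$. It has one negative root and $m-1$ roots in $(0,1)$. It therefore equals $(1+qs)Q(s)$, where
$$Q(s)=\prod_{j=1}^{m-1}(1-\gamma_js),\qquad\gamma_j>0,\qquad\sum_j\gamma_j=q=\frac{1+c_m}{\cos\frac\pi{2m}-c_m}\ge\frac{m^2}5\ge3m.$$
We have $|(1+qs)Q(s)|\le1$ on $[0,1]$. For $s\ge1$, we have $|(1+qs)Q(s)|\le(4s)^m\le(1+s)^{2m}$.

Let $B:=q+3m$ and $\tau_i:=B^i$. Define schedules
$$S_0:=(1),\qquad S_{i+1}:=\big(S_i^3,\ \gamma_1\tau_i,\ S_i^3,\ \dots,\ \gamma_{m-1}\tau_i,\ S_i^3\big),$$
where a power denotes repetition. The schedule $S_i$ has sum $\tau_i$ and at most $(4m)^i$ steps. We call the $3m$ copies of $S_i$ and the $m-1$ long steps between them the *parts* of $S_{i+1}$.

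For $S_i=(\eta_0,\dots,\eta_{n-1})$, denote
$$P_{j,k}(\lambda):=\prod_{l=j}^{k-1}(1-\eta_l\lambda),\qquad\rho_k:=\sum_{j<k}\eta_j\max_{0\le\lambda\le1}|\lambda P_{j+1,k}(\lambda)|,\qquad\Lambda:=i+1.$$

**Lemma 6.** *For $\lambda\in[0,1]$ and $0\le k\le n$,*
$$|P_{0,n}(\lambda)|\le\frac1{1+\tau_i\lambda},\qquad|P_{0,k}(\lambda)|\le\frac{C_1}{1+\eta_{0:k}\lambda},\qquad|P_{k,n}(\lambda)|\le\frac{C_1}{1+\eta_{k:n}\lambda},\tag{11}$$
*where $C_1:=Bq^{2m}$. Moreover, for every $j<n$,*
$$\rho_n\le C\Lambda,\qquad\sum_{k=j}^{n-1}\eta_k\rho_k\le C\Lambda^3\,\eta_{j:n}.\tag{12}$$

*Proof.* We prove the first bound by induction. It is clear for $S_0$. With $s=\tau_i\lambda$, the polynomial of $S_{i+1}$ is bounded in absolute value by $(1+s)^{-3m}|Q(s)|$. For $s\le1$, this is at most $(1+3ms)^{-1}(1+qs)^{-1}$. For $s\ge1$, it is at most $(2+2qs)^{-1}$. Both expressions are at most $(1+Bs)^{-1}$.

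A proper initial segment of $S_i$ can be written as $(W_{i-1},\dots,W_0)$. Here $W_l$ is a possibly empty initial segment of $S_{l+1}$ consisting of whole parts. If $W_l$ is nonempty and has $n'$ long steps among its parts, then it contains at least $2n'+1$ copies of $S_l$. With $s=\tau_l\lambda$, its polynomial is thus bounded by
$$\frac1{1+s}\Big[\frac{\max\{1,qs\}}{(1+s)^2}\Big]^{n'}.$$
The bracket never exceeds $q$. It exceeds $1$ only if $1/q<s<q$, which happens for at most two values of $l$. If $l$ is the largest index with $W_l$ nonempty, then the whole segment has sum at most $B\tau_l$. This proves the second bound in (11). The third is symmetric.

Every step satisfies $\eta_k\le B(1+\eta_{0:k})$ and $\eta_k\le B(1+\eta_{k+1:n})$. Using $t\le C\ln(1+t)$ on $[0,B]$ and telescoping, we get
$$\sum_k\frac{\eta_k}{1+\eta_{0:k}}+\sum_k\frac{\eta_k}{1+\eta_{k+1:n}}\le C\ln(1+\tau_i)\le C\Lambda.\tag{13}$$
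Since $\lambda/(1+t\lambda)\le1/(1+t)$ for $\lambda\le1$, bounds (11) and (13) give $\rho_n\le C\Lambda$.

For $k<n$, write $\rho_k=\sum_{l<i}\rho_k^{(l)}$, where $\rho_k^{(l)}$ collects those $j$ for which $j$ and $k$ lie in different parts of the same copy of $S_{l+1}$. Fix such a copy. If $j$ lies in a copy of $S_l$, let $\sigma_j$ be the sum of the steps after $j$ in that copy. Similarly, let $t_k$ be the sum of the steps before $k$ in its copy of $S_l$. For the parts that are long steps, put $\sigma_j:=\tau_l$ and $t_k:=\tau_l$.

Each copy of $S_l$ strictly between $j$ and $k$ contributes a factor of at most $(1+\tau_l\lambda)^{-1}$. Each long step contributes at most $q(1+\tau_l\lambda)$. Long steps are never adjacent, so (11) yields
$$|P_{j+1,k}(\lambda)|\le\frac{C(1+\tau_l\lambda)}{(1+\sigma_j\lambda)(1+t_k\lambda)},\qquad\text{hence}\qquad|\lambda P_{j+1,k}(\lambda)|\le\frac{C\tau_l}{(1+\sigma_j)(1+t_k)}.$$
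By (13), the sum of $\eta_k\rho_k^{(l)}$ over the copy is at most $C\Lambda^2\tau_l$.

If $k$ lies in the last part, every preceding long step is followed by a whole copy of $S_l$ before $k$. The factor $1+\tau_l\lambda$ can then be dropped, and $\rho_k^{(l)}\le C\Lambda$.

A final segment $I$ of the copy either lies in its last part or has sum at least $\tau_l$. In both cases, $\sum_{k\in I}\eta_k\rho_k^{(l)}\le C\Lambda^2\sum_{k\in I}\eta_k$. A final segment of $S_i$ meets every copy of $S_{l+1}$ in a final segment. Summing over the copies and over $l$ proves (12). ∎

### 3.3 Nearly Quadratic Functions

To use Lemma 5(b), we must bound the effect of the nonlinearity by $\Delta$, which can be much smaller than $\|g_0\|^2$. We do so by comparing $f$ with a quadratic function fitted along the chord $[x_0,x_n]$.

**Lemma 7.** *There are $c_2>0$ and $C_2\ge1$, depending only on $m$, with the following property. Let $f\in\mathcal F_\nu(1,M)$, and run $S_i$ from $x_0$. If $\tau=\tau_i$ satisfies*
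$$M\tau\,(\tau\|g_0\|)^\nu\le c_2\Lambda^{-6},\tag{14}$$
*then $\mathcal D^2\le C_2\Delta$.*

*Proof.* We may assume that $g_0\ne0$. For any $0\preceq A\preceq I$, define $\xi_k:=g_k-g_0-A(x_k-x_0)$. Unrolling (1), we have
$$g_k=P_{0,k}(A)g_0+\xi_k-\sum_{j<k}\eta_jAP_{j+1,k}(A)\xi_j,\tag{15}$$
and therefore
$$\|g_k-P_{0,k}(A)g_0\|\le(1+\rho_k)\max_{j\le k}\|\xi_j\|.\tag{16}$$

*Localization.* Let $\varrho:=2C_1\tau\|g_0\|$ and $\ell:=M(2\varrho)^\nu$. By (14), $\ell\tau\Lambda^6\le4C_1c_2$. Suppose that $\|x_j-x_0\|\le\varrho$ for all $j\le k$, where $k<n$. With $A=\nabla^2f(x_0)$, we have $\|\xi_j\|\le\ell\varrho$ for these $j$. By (16) and Lemma 6,
$$\|x_{k+1}-x_0\|\le\sum_{j\le k}\eta_j\|g_j\|\le C_1\tau\|g_0\|+C\Lambda^3\tau\ell\varrho\le\varrho$$
if $c_2$ is small enough. Thus all iterates lie in the ball of radius $\varrho$ around $x_0$.

*Comparison along the chord.* From now on, let
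$$A:=\int_0^1\nabla^2f(x_0+t(x_n-x_0))\,dt,\qquad\xi:=\max_k\|\xi_k\|.$$
Note that $\xi_n=0$. The average gradient $\bar g:=(x_0-x_n)/\tau$ satisfies $\|\bar g-g_n\|\le\mathcal D$. Hence
$$\langle g_0-g_n,\bar g\rangle\le\tfrac12\Delta-\tfrac12\|g_0-g_n\|^2+\mathcal D\|g_0-g_n\|\le\tfrac12(\Delta+\mathcal D^2).\tag{17}$$
Fix $k$, and put $\theta:=\eta_{0:k}/\tau$ and $y:=(1-\theta)x_0+\theta x_n$. Then
$$\|x_k-y\|=\Big\|\sum_{j<k}\eta_j(g_j-\bar g)\Big\|\le2\tau\mathcal D.$$
Consider the function
$$J(w):=(1-\theta)f(x_0+w)+\theta f(x_n+w)-f(y+w).$$
It is nonnegative by convexity, and $\|\nabla^2J\|\le\ell$ everywhere by (2). Consequently, $\|\nabla J(0)\|^2\le2\ell J(0)$. Convexity and (17) also give
$$J(0)\le\theta(1-\theta)\langle g_0-g_n,x_0-x_n\rangle\le\tfrac\tau8(\Delta+\mathcal D^2).$$
By the choice of $A$, we have $\nabla J(0)=g_0+A(y-x_0)-\nabla f(y)$. It follows that $\|\xi_k\|\le\|\nabla J(0)\|+\ell\|x_k-y\|$. Since $\ell\tau\le1$, we conclude that
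$$\xi^2\le C\ell\tau\,(|\Delta|+\mathcal D^2).\tag{18}$$

*Closing the estimates.* Let $P:=P_{0,n}$ and $V:=\|g_0\|^2-\|P(A)g_0\|^2$. With $s=\tau\lambda$, bounds (11) imply
$$1-P(\lambda)^2\ge\tfrac12\min\{1,s\},\qquad|sP(\lambda)|\le\min\{1,s\},\qquad|1-P_{0,k}(\lambda)|\le C\min\{1,s\}.$$
For the last bound, we used $1-s\le P_{0,k}(\lambda)\le1$ when $s\le1$. Hence
$$\|\tau AP(A)g_0\|\le C\sqrt V,\qquad\|g_0-P_{0,k}(A)g_0\|\le C\sqrt V.$$
Put $\zeta:=\Lambda^3\xi$. By (16) and (12), we get $\mathcal D\le C(\sqrt V+\zeta)$.

Next, (15) gives $g_n=P(A)g_0-Az$ with $z:=\sum_j\eta_jP_{j+1,n}(A)\xi_j$. By Lemma 6, $\|z\|\le C\tau\xi$ and $\|Az\|\le C\Lambda\xi$. Thus
$$|\Delta-V|=\big|2\langle AP(A)g_0,z\rangle-\|Az\|^2\big|\le C(\sqrt V\zeta+\zeta^2).$$
Substituting these estimates into (18), we find $\zeta^2\le Cc_2(V+\zeta^2)$. For sufficiently small $c_2$, this gives $\zeta^2\le2Cc_2V$, and then $\Delta\ge V/2$ and $\mathcal D^2\le CV$. ∎

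We can now imitate the gradient flow for time $T$ using about $\sqrt{LT}$ steps.

**Lemma 8.** *For all $\delta,L,T>0$, there is a schedule with sum $T$ and at most $C_\delta(1+LT)^{1/2+\delta}$ steps with the following property. If $f\in\mathcal F_\nu(L,M)$ and $MT\,\mathcal E_T(x)^\nu\le1$, then the run from $x$ ends at a point $y$ such that $x\xrightarrow{T}y$.*

*Proof.* Since $B\ge m^2/5$, we can choose $m$ with $4m\le B^{(1+\delta)/2}$. Let $i\ge0$ be the smallest integer with $\tau_i\ge LT$, and set
$$K:=\big\lceil\max\{1/c_2,\,5BC_2\}\,(i+1)^6\big\rceil.$$
The schedule $(S_0^K,S_1^K,\dots,S_i^K)$ has at most $K(i+1)(4m)^i\le C_\delta(1+LT)^{1/2+\delta}$ steps. Its sum is $L'T$ for some $L'\ge L$. We divide all its steps by $L'$.

This is equivalent to running the unscaled schedule on $f/L'$. The hypothesis and the conclusion are invariant under this rescaling. We may therefore assume that $\nabla^2f\preceq I$ and that the unscaled schedule has sum $T\ge K\tau_i$.

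We show by induction that $x\xrightarrow{t}y$ holds after each block, where $y$ is the current point and $t$ is the sum of the steps made. This is trivial for $t=0$, and Lemma 5(a) handles the copies of $S_0$. Before a copy of $S_l$ with $l\ge1$, we have $t\ge K\tau_l/B\ge5C_2\tau_l$. By Lemma 3, $\tau_l\|\nabla f(y)\|\le\mathcal E_t(x)\le\mathcal E_T(x)$. Therefore
$$M\tau_l(\tau_l\|\nabla f(y)\|)^\nu\le\tau_l/T\le1/K.$$
Thus (14) holds, and Lemmas 7 and 5(b) complete the induction. ∎

### 3.4 Rates of Convergence

**Theorem 9.** *Under the assumptions of Theorem 1, there is a schedule with $N\le C\kappa^{1/2+\delta}\chi^{\alpha_\nu-1/2}$ positive steps that guarantees*
$$f(x_N)-f_\star\le\varepsilon,\qquad\|\nabla f(x_N)\|\le\varepsilon/R,\qquad\|x_N-x_\star\|\le R.$$

*Proof.* Let $\alpha:=\alpha_\nu+\delta/2$. Condition (4) fails for this $\alpha$, so there is $r\in(0,1)$ with $r^\alpha+\bar r^{\beta(\alpha)}<1$.

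We define a schedule $X(T,D)$ with sum $T$ recursively. If $MTD^\nu\le1$, we use the schedule of Lemma 8, with $\delta/2$ in place of $\delta$, and call $(T,D)$ a *leaf*. Otherwise,
$$X(T,D):=\big(X(rT,D),\ \ r\bar rT,\ \ X(\bar rT,\bar rD)\big).\tag{19}$$
We claim that, if $\mathcal E_T(x)\le D$, then the run of $X(T,D)$ from $x$ ends at a point $y$ with $x\xrightarrow{T}y$. For a leaf, this is Lemma 8. In (19), the first block satisfies the hypothesis by Lemma 3. The second block satisfies it by the first claim of Lemma 4. The second claim of Lemma 4 then gives the conclusion.

We run $X(R^2/\varepsilon,R)$ from $x_0$. Its hypothesis holds by Lemma 3, and the three guarantees follow from (6).

It remains to count the steps. Assign to each node the weight
$$W(T,D):=\sqrt{LT}\,(MTD^\nu)^{\alpha-1/2}.$$
The weights of its two children add up to $(r^\alpha+\bar r^{\beta(\alpha)})W(T,D)\le W(T,D)$. So the total weight of the leaves is at most $\sqrt\kappa\,\chi^{\alpha-1/2}$.

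Since $\chi\ge1$ and $L\ge MR^\nu$, every leaf satisfies
$$\kappa\ge LT\ge MTD^\nu\ge\min\{r,\bar r^2\}.$$
It therefore uses at most $C\kappa^{\delta/2}W(T,D)$ steps. There are fewer joining steps than leaves. As $\chi\le\kappa$, the bound on $N$ follows. ∎

Restarting gives the following bound under a growth condition of degree $p$. Up to $\delta$, its dependence on $\varepsilon$ corresponds to the rate $N^{-2p/(p-2)}$ of [3].

**Corollary 10.** *Let $p=2+\nu\in(2,3]$, $f\in\mathcal F_\nu(L,M)$ and $MR^\nu\le L$. Suppose that $f(x)-f_\star\ge\frac\sigma p\|x-x_\star\|^p$ whenever $\|x-x_\star\|\le R$, for a known $\sigma\in(0,M]$. Then, for $\varepsilon\le\sigma R^p$ and $\delta>0$, a predetermined schedule reaches residual $\varepsilon$ in*
$$\mathcal O_{p,\delta}\Big(\Big[\frac{L}{\sigma^{2/p}\varepsilon^{(p-2)/p}}\Big]^{\frac12+\delta}\Big[\frac M\sigma\Big]^{\alpha_\nu-\frac12}\Big)\quad\text{steps.}$$

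*Proof.* Apply Theorem 9 successively with $R_k=2^{-k}R$ and $\varepsilon_k=\frac\sigma p(R_k/2)^p$, until $\varepsilon_k\le\varepsilon$. Each stage halves the bound on the distance. It has $\chi=p2^pM/\sigma$ and $\kappa=p2^pL/(\sigma R_k^{p-2})$. The costs grow geometrically, and $\sigma R_k^p\ge\varepsilon$ at the last stage. ∎

## 4 Lower Bounds for Predetermined Step Sizes

Throughout this section, we fix a schedule $\eta_0,\dots,\eta_{N-1}\ge0$ that guarantees residual $\varepsilon$ on the class. After rescaling the variable and the objective, we can assume that
$$M=R=1,\qquad\varepsilon=1/\chi,\qquad L=\kappa/\chi\ge1.$$

### 4.1 Quadratic Resisting Functions

Quadratic objectives force the schedule to spend many iterations for each long step.

**Lemma 11.** *We have $2N+1\ge\frac12\sqrt\kappa$. For every $\mu\ge2\varepsilon$,*
$$\sum_{k<N}\min\{1,\mu\eta_k\}\le2(2N+1)\sqrt{\mu/L}.\tag{20}$$

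*Proof.* Let $P(\lambda):=\prod_k(1-\eta_k\lambda)$. Running the method on $\lambda x^2/2$ from $x_0=1$ shows that $0\le\lambda P(\lambda)^2\le2\varepsilon$ on $[0,L]$. This polynomial has degree at most $2N+1$ and derivative $1$ at zero. Markov's inequality gives $1\le4\varepsilon(2N+1)^2/L$.

By the extremal growth property of Chebyshev polynomials,
$$\mu P(-\mu)^2\le2\varepsilon\,\mathcal T_{2N+1}(1+2\mu/L)\le2\varepsilon\exp\big(2(2N+1)\sqrt{\mu/L}\big).$$
Taking logarithms and using $\min\{1,t\}\le2\ln(1+t)$ proves (20). ∎

### 4.2 Smooth Chains

A *link* is a nonnegative function from $\mathcal F_\nu(\frac12,\frac12)$. A *chain* is a sum of links in which the $i$-th link depends only on coordinates $i$ and $i+1$. The odd links together have a block-diagonal Hessian, and so do the even links. Hence every chain belongs to $\mathcal F_\nu(1,1)\subseteq\mathcal F_\nu(L,1)$.

We say that $D>0$ is *available at time $j$* if there exist a chain $F$ with $d-1$ links on some $\mathbb R^d$, points $x_0,x_\star$, and a threshold $\bar z$ with the following properties. Here $z$ denotes the last coordinate.

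1. $\|x_0-x_\star\|\le1$, $F(x_\star)=0$, and $z(x_\star)\le\bar z$.
2. $\partial F/\partial z=0$ wherever $z\ge\bar z$.
3. The iterates of (1) on $F$ satisfy $z(x_k)\le\bar z$ for $k<j$, and $z(x_j)\ge\bar z+D$.

The value $D=1$ is available at time $0$: take $d=1$, $F=0$, $x_0=1$ and $x_\star=\bar z=0$. If $D$ is available, then so is every smaller positive number.

**Lemma 12.** *For every $c>1$ there is $K\ge1$ such that the following holds, with $\omega(U):=KU^{\nu/(1+\nu)}$. Let $D\le1$ be available at time $j\le N$.*

*(a) If $j\le t<N$ and $U>0$ satisfy $DU\ge c(\eta_{j:t}+\omega(U))$ and $\eta_t>\omega(U)$, then $(\eta_t-\omega(U))/U$ is available at time $t+1$.*

*(b) We have $D^2\le8\varepsilon(\eta_{j:N}+KD^{-\nu})$.*

*Proof.* Fix a smooth convex function $u$ with $u(v)=0$ for $v\le-1$ and $u(v)=v$ for $v\ge1$. Choose $\theta\in(0,1]$ with $(1+\theta)(1+2\theta)\le c$, and define
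$$\Gamma(v,w):=u\Big(\sqrt{1+u(v)^2+u(w)^2}+\theta v\Big).$$
This function is nonnegative and convex, and its derivatives of orders one to three are bounded. Hence $u,\Gamma\in\mathcal F_\nu(C_0,C_0)$ for an absolute constant $C_0\ge1$. It has the following properties:

- $\partial\Gamma/\partial w=0$ for $w\le-1$.
- $\Gamma=0$ and $\nabla\Gamma=0$ if $w\ge1$ and $v\le-(w+2)/\theta$.
- $\nabla\Gamma=(v/h+\theta,\ w/h)$ for $v,w\ge1$, where $h:=\sqrt{1+v^2+w^2}$.

*A planar trajectory.* For a given $\tau>0$, we construct a gradient trajectory $(v_k,w_k)_{k=j}^t$ on $\Gamma$ with steps $\eta_k/\tau$. We work backwards from $(v_t,w_t):=(1,1/\theta)$. The gradient of $\Gamma$ is bounded and has nonnegative entries. By Brouwer's theorem, every point therefore has a predecessor that is at least as large in both coordinates. Thus the trajectory exists and stays in $[1,\infty)^2$.

Let $h_k$ be the value of $h$ at $(v_k,w_k)$. By Bernoulli's inequality,
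$$\frac{v_{k+1}}{v_k}\le1-(1+\theta)\frac{\eta_k}{\tau h_k}\le\Big(1-\frac{\eta_k}{\tau h_k}\Big)^{1+\theta}=\Big(\frac{w_{k+1}}{w_k}\Big)^{1+\theta}.$$
Hence $w_j\le\theta^{-1}v_j^{1/(1+\theta)}$, while $v_j\le1+(1+\theta)\eta_{j:t}/\tau$. The first bound is sublinear, so
$$v_j+(w_j+2)/\theta\le(1+2\theta)\,\eta_{j:t}/\tau+K_0\tag{21}$$
for some $K_0\ge2(1+1/\theta)$ depending only on $\theta$. At the endpoint, $\partial\Gamma/\partial w=(1+2\theta^2)^{-1/2}\ge(1+\theta)^{-1}$. One more step therefore gives
$$w_{t+1}\le\frac1\theta-\frac{\eta_t}{(1+\theta)\tau}.\tag{22}$$
We set $K:=2C_0K_0\ge8C_0$.

*Proof of (a).* The assumptions imply $U\ge\omega(U)$, so $U\ge1$. Take $\tau:=\omega(U)/K_0$ and $\varrho:=(1+\theta)\tau/U$. Introduce a new coordinate $z'$, equal to zero at both $x_0$ and $x_\star$. Add to $F$ the function
$$\frac{\varrho^2}\tau\,\Gamma\Big(v_j+\frac{z-z(x_j)}\varrho,\ \ w_j-\frac{z'}\varrho\Big).$$
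It is a link, because $C_0/\tau\le\frac12$ and $C_0/(\tau\varrho^\nu)\le C_0U^\nu/\tau^{1+\nu}\le\frac12$.

By (21) and the assumption on $D$, we have $\varrho(v_j+(w_j+2)/\theta)\le D$. So the new link and its gradient vanish when $z\le\bar z$ and $z'=0$. In particular, the new chain vanishes at $x_\star$, and the iterates up to time $j$ do not change.

From time $j$ to time $t+1$, the two arguments of $\Gamma$ follow the planar trajectory. Indeed, $v_k\ge1$ for $j\le k\le t$ implies $z(x_k)\ge\bar z$, so the old chain does not act on $z$. The new threshold $\bar z':=\varrho(w_j+1)$ corresponds to $w=-1$. By (22),
$$z'(x_{t+1})-\bar z'=\varrho(-1-w_{t+1})\ge\frac{\eta_t-K_0\tau}U=\frac{\eta_t-\omega(U)}U.$$
All three properties follow.

*Proof of (b).* Take $\varrho:=D/4$ and $\tau:=\eta_{j:N}+KD^{-\nu}$, and add to $F$ the function
$$\frac{\varrho^2}\tau\,u\Big(3+\frac{z-z(x_j)}\varrho\Big).$$
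It is a link because $K\ge8C_0$, and it vanishes for $z\le\bar z$. From time $j$ on, the argument of $u$ starts at $3$ and decreases by $\eta_k/\tau$ at step $k$. It therefore stays in $[2,3]$. The minimum of the new chain is zero and is attained at $x_\star$. Hence $\varepsilon\ge2\varrho^2/\tau$. ∎

### 4.3 An Inequality for Sequences

The next lemma shows that the splitting (19) is extremal.

**Lemma 13.** *Let $0<\alpha\le\beta\le1$ and $c\ge1$ satisfy*
$$r^\alpha+\Big(\frac{1-r}{1+cr}\Big)^\beta\ge1,\qquad r\in[0,1].\tag{23}$$
*Let $U_0,\dots,U_n>0$, $D_0=1$, and $D_1,\dots,D_n,\phi_0,\dots,\phi_n\ge0$. Suppose that*
$$D_iU_j\le Z(i,j):=\sum_{l=i}^j\phi_l+c\sum_{l=i+1}^jD_lU_{l-1},\qquad0\le i\le j\le n.\tag{24}$$
*Then $\sum_{l=0}^n\phi_l^\beta U_l^{\alpha-\beta}\ge U_n^\alpha$.*

*Proof.* We use induction on $n$. The case $n=0$ is immediate. Let $n\ge1$, and fix the numbers $U_l$. The constraints define a polyhedron in the nonnegative orthant of the $2n+1$ variables $\phi_0,\dots,\phi_n,D_1,\dots,D_n$. The sum to be estimated is concave and nondecreasing in these variables. It thus suffices to consider a vertex.

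Suppose first that $D_l=0$ for some $l\ge1$. Replace the indices $l-1$ and $l$ by a single index with data
$$\phi:=\phi_{l-1}+\phi_l,\qquad D:=D_{l-1},\qquad U:=\max\{U_{l-1},U_l\}.$$
The constraints are preserved, and the last value of $U$ does not decrease. The sum does not increase, since $\alpha\le\beta\le1$. The induction hypothesis applies.

Otherwise all $D_l$ are positive, and so are all $\phi_l$, by (24) with $i=j=l$. At least $2n+1$ constraints (24) must then be tight. We call the corresponding integer intervals $[i,j]$ tight.

Two tight intervals are either disjoint or nested. Indeed, if $[i,j]$ and $[i',j']$ were tight with $i<i'\le j<j'$, then
$$Z(i,j)Z(i',j')=D_iU_{j'}\,D_{i'}U_j\le Z(i,j')Z(i',j).$$
This has the form $(a_1+a_2)(a_2+a_3)\le(a_1+a_2+a_3)a_2$ with $a_1,a_3>0$, which is impossible.

A family of disjoint or nested intervals on $n+1$ points has at most $2n+1$ members. Equality holds only for a full binary tree whose leaves are the singletons. Hence, for some $l$, the intervals $[l-1,l-1]$, $[l,l]$ and $[l-1,l]$ are all tight. With $r:=U_{l-1}/U_l$, this means that
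$$\phi_{l-1}=D_{l-1}U_{l-1},\qquad\phi_l=D_lU_l,\qquad\frac{D_l}{D_{l-1}}=\frac{1-r}{1+cr}.$$
In particular, $r<1$. Merge the two indices, now with $\phi:=Z(l-1,l)=D_{l-1}U_l$, $D:=D_{l-1}$ and $U:=U_l$. The new constraints are a subset of the old ones. In the sum, the two terms
$$D_{l-1}^\beta U_{l-1}^\alpha+D_l^\beta U_l^\alpha=D_{l-1}^\beta U_l^\alpha\Big[r^\alpha+\Big(\frac{1-r}{1+cr}\Big)^\beta\Big]$$
are replaced by $D_{l-1}^\beta U_l^\alpha$. By (23), the sum does not increase, and the induction hypothesis applies. ∎

### 4.4 The Lower Complexity Bound

We can now prove the lower bound in (5), which completes the proof of Theorem 1.

**Theorem 14.** *Let $\kappa\ge\chi\ge1$ and $\frac12\le\alpha<\alpha_\nu$. Every nonnegative schedule that guarantees residual $\varepsilon$ on the class satisfies*
$$2N+1\ge c_{\nu,\alpha}\,\frac{\sqrt\kappa\,\chi^{\alpha-1/2}}{1+\ln\chi},$$
*where $c_{\nu,\alpha}>0$ depends only on $\nu$ and $\alpha$.*

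*Proof.* Put $\beta:=\beta(\alpha)$ and $c:=\beta(\alpha_\nu)/\beta$. By Lemma 2, $c\in(1,2]$ and $\frac12\le\alpha\le\beta\le1$. Since $\frac{1-r}{1+cr}\ge\bar r^{\,c}$, condition (4) for $\alpha_\nu$ implies (23).

Take $K$ and $\omega$ from Lemma 12, and set $U_\star:=1/(32\varepsilon)$. For bounded $\chi$, the claim follows from the first part of Lemma 11. We may therefore assume that
$$\omega(U_\star)\le U_\star/8,\qquad16K\varepsilon\le8^{-3}.\tag{25}$$

*Selecting the checkpoints.* We maintain a list $(j_i,D_i)_{i=0}^n$, where $D_i\le1$ is available at time $j_i$. Initially, $n=0$ and $(j_0,D_0)=(0,1)$.

For $t\ge j_n$, let $U(t)$ be the smallest $U>0$ such that $D_iU\ge c(\eta_{j_i:t}+\omega(U))$ for some $i\le n$. It exists because $\omega(U)/U$ decreases continuously from $\infty$ to $0$. For a fixed list, $U(t)\ge1$ is nondecreasing in $t$, and
$$D_iU\le c\big(\eta_{j_i:t}+\omega(U)\big)\qquad\text{for all }i\le n\text{ and }0<U\le U(t).\tag{26}$$

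Let $t\ge j_n$ be the first index for which $t=N$, or $U(t)\ge U_\star$, or $\eta_t>\omega(U(t))$. If one of the first two conditions holds, we stop. Otherwise, set
$$U_n:=U(t),\qquad I_n:=\{j_n,\dots,t\},\qquad j_{n+1}:=t+1,\qquad D_{n+1}:=\frac{\eta_t-\omega(U_n)}{U_n}.$$
By Lemma 12(a), $D_{n+1}$ is available at time $j_{n+1}$. If $D_{n+1}<1$, we append this pair to the list. If $D_{n+1}\ge1$, we discard the list and start a new one with $(j_0,D_0)=(t+1,1)$.

When the procedure stops at time $t$, put $U_n:=U_\star$ and $I_n:=\{j_n,\dots,t-1\}$. We claim that
$$D_iU_\star\le c\big(\eta_{j_i:t}+U_\star/8\big),\qquad i\le n.\tag{27}$$
If $U(t)\ge U_\star$, this follows from (26) and (25). If $t=N$, Lemma 12(b) leaves two cases for each $i$:

- $D_i^2\le16\varepsilon\,\eta_{j_i:N}$. Then $D_iU_\star\le\eta_{j_i:N}+4\varepsilon U_\star^2=\eta_{j_i:N}+U_\star/8$.
- $D_i^{2+\nu}\le16K\varepsilon$. Then $D_i\le1/8$ by (25).

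Both cases give (27).

*Applying Lemma 13.* Let $\omega_l:=\omega(U_l)$ and $\phi_l:=\sum_{k\in I_l}\min\{\eta_k,\omega_l\}$. By construction, the only step in $I_l$ that exceeds $\omega_l$ is the last one, and only when $l<n$. Thus, for $l<n$, the steps in $I_l$ have sum $\phi_l+D_{l+1}U_l$, and $\phi_l\ge\omega_l$. The steps in $I_n$ have sum $\phi_n$.

Consequently, (26) and (27) give the constraints (24), with $c\phi_l$ in place of $\phi_l$ for $l<n$, and $c(\phi_n+U_\star/8)$ in place of $\phi_n$. Using $\beta\le1$ and (25), we have
$$\phi_l^\beta\le\omega_l^{\beta-1}\phi_l\quad(l<n),\qquad(\phi_n+U_\star/8)^\beta\le(U_\star/8)^\beta+\omega_n^{\beta-1}\phi_n.$$
Also, $(c/8)^\beta\le\frac12$ and $c^\beta\le2$. Lemma 13 therefore yields
$$U_\star^\alpha\le4\sum_{l=0}^n\omega_l^{\beta-1}U_l^{\alpha-\beta}\phi_l.$$
Since $\beta-\frac12=(1+\nu)(\alpha-\frac12)$, we have $\omega_l^{\beta-1/2}U_l^{\alpha-\beta}=K^{\beta-1/2}\le\sqrt K$. Hence
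$$U_\star^\alpha\le4\sqrt K\sum_{l=0}^n\sqrt{\omega_l}\sum_{k\in I_l}\min\{1,\eta_k/\omega_l\}.\tag{28}$$

*Counting the iterations.* The sets $I_l$ are disjoint, and $1\le\omega_l\le U_\star/8$. Group the indices $l$ according to $2^s\le\omega_l<2^{s+1}$. There are at most $1+\log_2\chi$ groups.

By (20) with $\mu=2^{-s}\ge2\varepsilon$, each group contributes at most $2\sqrt2\,(2N+1)/\sqrt L$ to the double sum in (28). Therefore
$$(\chi/32)^\alpha\le8\sqrt{2K}\,(1+\log_2\chi)\,\frac{2N+1}{\sqrt L}.$$
Substituting $L=\kappa/\chi$ finishes the proof. ∎

## 5 Discussion

Condition (4) has a direct interpretation. A long step divides a schedule into two blocks of relative sums $r$ and $\bar r$. The second block starts with a smaller value of $\mathcal E$. When $\nu>0$, the objective is then closer to quadratic on the region that this block explores, so the block is cheaper. This gives the larger exponent $\beta$ in (4) and moves the best split from the symmetric silver value $r=\sqrt2-1$ to $r\approx0.62$ for $\nu=1$.

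Our bounds determine the exponents, but leave a gap of an arbitrarily small power of $\kappa$. The constants of our schedule grow quickly as $\delta\to0$, and we make no claim about its practical efficiency. The lower bound concerns the last iterate of nonnegative predetermined schedules in unrestricted dimension. It does not cover adaptive, random or negative step sizes.
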